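# THE FRANK-WOLFE METHOD WITH A TRUST REGION HAVING NO INTERIOR POINTS

Claude

*Autonomous unpublished manuscript*

C. Ilioi [7] studied a version of the Frank-Wolfe method in which the direction at $u_n$ is sought, with relative error $\varepsilon$, inside a set $u_n+V$. His hypotheses ask only that $V$ be closed, bounded and convex and contain the origin, but his convergence proof uses a ball inside $V$. In infinite dimension this excludes natural choices, such as a Sobolev ball in $L^2$. We examine whether the ball is needed, for symmetric sets $V$ with dense span and for convex functionals with bounded level sets whose derivative is uniformly continuous on bounded sets.

If $\varepsilon>0$, the ball is needed for **every** $V$: whenever the interior is empty, the method with exact line search can miss the minimum value, even with errors tending to zero (Theorem 2). If $\varepsilon=0$, the shape of $V$ matters. Convergence holds for all ellipsoids, however thin (Theorem 1), and fails for a class of balls of type $\ell_p$ with $1<p<\infty$, $p\ne2$ (Theorem 3). In particular, for the unit ball of $W_0^{1,p}(0,1)$ in $L^2(0,1)$, $1<p<\infty$, the theorem of [7] holds for unconstrained problems with exact directions if and only if $p=2$.

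Without constraints, the method is essentially a greedy algorithm with dictionary $V$. With exact line search, such algorithms converge for the Hilbert norm (L. K. Jones [8]) and for the tame convex functions of M. Ganichev and N. J. Kalton [5]. V. N. Temlyakov [12, Theorem 5.1] proved convergence for uniformly smooth functionals when the steps are computed from the modulus of smoothness; see also the survey [13]. E. D. Livshits [9] built a smooth space and a dictionary for which a related algorithm diverges. In our examples the space and the set $V$ are both prescribed in advance. They also differ from those of J. Bolte, C. W. Combettes and E. Pauwels [2], where the Frank-Wolfe iterates oscillate but the values tend to the minimum.

**1. Hypotheses and notation.** Let $E$ be a real Banach space. Denote by $\mathcal F$ the class of convex, Fréchet differentiable functionals $J:E\to R$ with bounded level sets and with $J'$ uniformly continuous on bounded sets. These satisfy hypotheses (1) and (8) of [7]. We assume that $E$ is uniformly smooth, so that $E$ is reflexive and $E^*$ is uniformly convex. Nothing is lost by this: a member of $\mathcal F$ yields a bump function with uniformly continuous derivative, and hence an equivalent uniformly smooth norm [4, Chapter V].

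Throughout, $V=-V$ is a closed bounded convex set whose linear span $E_V$ is dense in $E$. We write $|v|_V$ for its gauge on $E_V$, and $|a|_V^*=\max_{v\in V}\langle a,v\rangle$ for $a\in E^*$. Both are norms. We call $V$ an *ellipsoid* if $|\cdot|_V$ comes from an inner product $(\cdot,\cdot)_V$.

Let $J\in\mathcal F$, let $K$ be closed and convex, and let $u_0\in K$. As in [7], put
$$U=\{v\in K: J(v)\le J(u_0)\},\qquad U_n=U\cap(u_n+V).$$
At step $n$ one chooses $z_n\in U_n$ with
$$s_n:=\langle J'(u_n),u_n-z_n\rangle\ge(1-\varepsilon_n)\max_{y\in U_n}\langle J'(u_n),u_n-y\rangle,\tag{1}$$
where $0\le\varepsilon_n\le\varepsilon<1$. If the maximum is zero, then $u_n$ minimizes $J$ on $K\cap(u_0+E_V)$. We therefore consider only infinite runs. Set
$$h_n=\frac{z_n-u_n}{\|z_n-u_n\|},\qquad u_{n+1}=u_n+\lambda_nh_n,\qquad\lambda_n=\min\{\mu_n,\nu_n\},\tag{2}$$
where $\nu_n=\max\{\lambda:u_n+\lambda h_n\in U\}$. Write $\tau_n=-\langle J'(u_n),h_n\rangle$. The steplengths $\mu_n>0$ must satisfy
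$$J(u_n)-J(u_n+\mu_nh_n)\ge\max\{1,\mu_n\}\,\gamma(\tau_n)\tag{3}$$
for some nondecreasing $\gamma:(0,\infty)\to(0,\infty)$. This combines conditions (9) and (10) of [7], with (9b) understood along every subsequence.

*Exact line search*, in which $\mu_n$ minimizes $J(u_n+\mu h_n)$, satisfies (3). Indeed, $\mu_n$ is then bounded, and the slope stays below $-\tau_n/2$ on an initial interval whose length depends only on $\tau_n$.

**Lemma 1.** *In every run, $\lambda_n\tau_n\to0$ and $s_n\to0$.*

*Proof* (compare [7, Lemma 2]). Convexity and (3) give $J(u_n)-J(u_{n+1})\ge\lambda_n\gamma(\tau_n)$, and the left side tends to zero. Since $\lambda_n$ and $\tau_n$ are bounded, $\lambda_n\tau_n\to0$. Now $s_n=\tau_n\|z_n-u_n\|$. If $\lambda_n=\nu_n$, then $\lambda_n\ge\|z_n-u_n\|$, so $s_n\le\lambda_n\tau_n$. Along the remaining indices, (3) gives $\tau_n\to0$. ∎

We say that $V$ is *$\varepsilon$-reliable* if, for $K=E$ and every $J\in\mathcal F$, all runs (1)–(3) satisfy $J(u_n)\to\min J$.

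Suppose that $V$ has interior points, and let $u$ minimize $J$ on $K$. Then $u_n+\theta(u-u_n)\in U_n$ for a fixed $\theta>0$, whence
$$J(u_n)-J(u)\le\frac{s_n}{\theta(1-\varepsilon)}\to0.\tag{4}$$
This is the argument of [7, Theorem 1]. It shows that such a set is $\varepsilon$-reliable for every $\varepsilon<1$.

**2. Convergence of the method for ellipsoids.** For ellipsoids, (4) can be replaced by an estimate of Fejér type. Related estimates for Euclidean trust regions appear in [10], and their loss in other norms is discussed in [11].

**Theorem 1.** *If $V$ is an ellipsoid and $\varepsilon=0$, then every run satisfies*
$$\lim_{n\to\infty}J(u_n)=\inf\{J(v):v\in K\cap(u_0+E_V)\}.$$
*In particular, every ellipsoid is $0$-reliable.*

*Proof.* The iterates lie in $K\cap(u_0+E_V)$. Suppose that this set contains a point $w$ with $J(w)<\lim J(u_n)-c$, where $c>0$. Then $w\in U$. Put $e_n=w-u_n$ and $d_n=z_n-u_n$. By convexity, $\langle J'(u_n),e_n\rangle<-c$. By Lemma 1, $k_n:=c/s_n\to\infty$.

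Take $n$ with $k_n\ge1$. For small $t>0$, the vector
$$d(t)=(1-tk_n)d_n+te_n$$
is a convex combination of $d_n$, $e_n$ and $0$. Hence $u_n+d(t)\in U$. Moreover, $\langle J'(u_n),d(t)\rangle<-s_n$. Since $z_n$ is an exact solution in (1), it follows that $|d(t)|_V>1$. Letting $t\to0$, we obtain
$$|d_n|_V=1,\qquad(d_n,e_n)_V\ge k_n.\tag{5}$$
Write $u_{n+1}=u_n+t_nd_n$. Then $t_ns_n=\lambda_n\tau_n\to0$, and (5) gives
$$|e_{n+1}|_V^2\le|e_n|_V^2-\frac{t_n}{s_n}(2c-t_ns_n).$$
Thus $|e_n|_V$ is bounded. But (5) also gives $|e_n|_V\ge k_n\to\infty$, a contradiction. The last assertion follows from the density of $E_V$. ∎

**3. Failure of the method with inexact directions.** We shall construct the iterates and the derivatives first, and the functional afterwards. For bounded sequences $x_n\in E$ and $a_n\in E^*$, $n\ge0$, put
$$B(m,n)=\langle a_n,x_n-x_m\rangle$$
and consider the following conditions.

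(a) $B(n-1,n)=0$ for $n\ge1$; $B(m,n)\ge0$ for $m<n$; and $\inf_{m>n}B(m,n)>0$ for each $n$.

(b) If $m_k,n_k\to\infty$ and $B(m_k,n_k)\to0$, then $\|a_{m_k}-a_{n_k}\|\to0$.

(c) $\inf_n\langle a_n,x_n\rangle>0$.

(d) $x_{n+1}-x_n\in E_V$ and $B(n+1,n)\ge(1-\varepsilon_n)\,|a_n|_V^*\,|x_{n+1}-x_n|_V$.

The interpolation formula in the next proof is a conjugate form of the convex envelope construction of D. Azagra, E. Le Gruyer and C. Mudarra [1].

**Lemma 2.** *Assume (a)–(d). There are $J\in\mathcal F$, with unique minimum point $0$, and $S>0$, such that $u_n=Sx_n$ is a run with $K=E$, errors $\varepsilon_n$ and exact line search, and $\lim J(u_n)>J(0)$. If all $\varepsilon_n=0$ and $|\cdot|_V$ is strictly convex, this is the only such run from $u_0$.*

*Proof.* Let $3c=\inf\langle a_n,x_n\rangle$. Choose numbers $c_n$ decreasing strictly to $c$, with
$$c_0\le2c,\qquad c_n-c\le\tfrac12\inf_{m>n}B(m,n).$$
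Adjoin the data $x_{-1}=0$, $a_{-1}=0$, $c_{-1}=0$, and put
$$\Delta(m,n)=c_m-c_n+B(m,n),\qquad m,n\ge-1.$$
If exactly one index is $-1$, then $\Delta\ge c$. If $0\le m<n$, then $\Delta\ge c_m-c_{m+1}$. If $m>n\ge0$, then $\Delta\ge\frac12\inf_{l>n}B(l,n)$. Hence, for each $N$,
$$\inf\{\Delta(m,n):m\ne n,\ \min\{m,n\}\le N\}>0.\tag{6}$$
Together with (b), this shows that the nondecreasing function
$$\kappa(t)=\min\bigl\{1,\ \inf\{\Delta(m,n):\|a_m-a_n\|\ge t\}\bigr\}$$
is positive for $t>0$. Let $A$ be an upper bound for all $\|a_m-a_n\|$, and set
$$\varphi(t)=A^{-2}\int_0^t(t-s)\kappa(s)\,ds.$$
This function is increasing and strictly convex, is $O(t^2)$, and grows quadratically at infinity. Also $\varphi(\|a_m-a_n\|)\le\Delta(m,n)/2$. Define
$$G_m(a)=\langle a,x_m\rangle-c_m+\varphi(\|a-a_m\|),\qquad G=\sup_{m\ge-1}G_m,$$
$$F(x)=\max_{a\in E^*}\{\langle a,x\rangle-G(a)\}.$$

We check that $F\in\mathcal F$. Suppose that $a,b$ run through bounded sequences and
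$$\varphi(\|a\|)+\varphi(\|b\|)-2\varphi(\|(a+b)/2\|)\to0.$$
Strict convexity and monotonicity of $\varphi$ force the differences between these three norms to tend to zero. Uniform convexity of $E^*$ then gives $\|a-b\|\to0$. Thus the $G_m$ are uniformly convex on each bounded set, with a common modulus, and so is $G$.

Since $G(a)\ge\varphi(\|a\|)$, the maximum defining $F(x)$ is attained at a unique point $a(x)$, which stays bounded when $x$ does. Adding two subgradient inequalities gives
$$G(a(x))+G(a(y))-2G\Bigl(\frac{a(x)+a(y)}2\Bigr)\le\tfrac12\langle a(x)-a(y),x-y\rangle.$$
So $a(\cdot)$ is uniformly continuous on bounded sets, and $F'=a(\cdot)$. Finally, $F(x)\ge\|x\|-\sup_{\|a\|\le1}G(a)$, so the level sets are bounded.

For $m\ne n$ we have $G_n(a_n)-G_m(a_n)\ge\Delta(m,n)/2$. The $G_m$ have a common Lipschitz constant on each bounded set, so (6) implies that $G=G_n$ near $a_n$. Therefore $\partial G(a_n)=\{x_n\}$, and
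$$F(x_n)=c_n,\qquad F'(x)=a_n\iff x=x_n.\tag{7}$$
For $n=-1$, this says that $0$ is the unique minimum point and $F(0)=0$. By (a), $x_{n+1}$ minimizes $F$ on the line through $x_n$ and $x_{n+1}$, for $n\ge0$. Any other minimum point on that line would also have $a_{n+1}$ as a subgradient, which (7) excludes.

Put $J(u)=F(u/S)$, $u_n=Sx_n$ and
$$z_n=u_n+\frac{x_{n+1}-x_n}{|x_{n+1}-x_n|_V}.$$
For $n\ge1$ we have $F(x_n)\le c_1<c_0$, and $F$ is Lipschitz on bounded sets. Hence, for large $S$, $u_n+V\subset U$ for all $n\ge1$. For large $S$ we also have $z_0\in[u_0,u_1]\subset U$. Thus $z_n\in U_n$ for all $n$, and (d) implies (1). Exact line search leads to $u_{n+1}$, and $J(u_n)\to c>0$.

Under the last hypotheses of the lemma, $z_n$ is the only minimum point of $J'(u_n)$ on $u_n+V$, so the whole run is determined. ∎

The next example couples a slow passage along infinitely many quarter circles, as in H. Hundal [6], with a fast circulation around a square, like that of exact line search in J. Bolte and E. Pauwels [3]. When $V$ is thin, the first motion fits inside the error allowed for the second.

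**Theorem 2.** *Let $0<\varepsilon<1$. Then $V$ is $\varepsilon$-reliable if and only if it has interior points. If it has none, there are $J\in\mathcal F$ and a run with $K=E$, exact line search, $\varepsilon_n\le\varepsilon$ and $\varepsilon_n\to0$, such that $\lim J(u_n)>\min J$ and no weak accumulation point of $\{u_n\}$ is optimal.*

*Proof.* By (4), we need only treat a set with empty interior. We first construct bounded biorthogonal sequences $v_j\in E_V$, $f_j\in E^*$ such that
$$v_1,v_2\in V,\qquad|f_1|_V^*=|f_2|_V^*=1,\qquad|f_j|_V^*\to0.\tag{8}$$
The first two pairs come from Auerbach's argument. Take independent $f,g\in E^*$, and maximize $f(v_1)g(v_2)-g(v_1)f(v_2)$ on the weakly compact set $V\times V$. The maximum is positive. By Cramer's rule, the combinations $f_1,f_2$ of $f,g$ biorthogonal to $v_1,v_2$ are bounded by $1$ on $V$.

Since $V$ contains no ball, separation gives $g_k\in E^*$ with $\|g_k\|=1$ and $|g_k|_V^*\to0$. By density of $E_V$, $g_k\to0$ pointwise. Choose unit vectors at which the $g_k$ equal $1$. Pass to a weakly convergent subsequence, subtract its limit, and approximate by elements of $E_V$. This gives $w_k\in E_V$ with $\|w_k\|\le3$, $w_k\to0$ weakly, and $\langle g_k,w_k\rangle\to1$.

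Suppose the pairs with indices below $j$ are chosen, and let $Px=\sum_{i<j}\langle f_i,x\rangle v_i$. Then $Pw_k\to0$ and $P^*g_k\to0$ in norm. For large $k$ we may take $v_j=w_k-Pw_k$, and for $f_j$ the multiple of $g_k-P^*g_k$ which equals $1$ at $v_j$. This proves (8).

Let $e_j$ be the standard basis of $\ell_2$. For each $j\ge3$, divide the quarter circle from $e_j$ to $e_{j+1}$ into at least $2^j(1+|v_j|_V+|v_{j+1}|_V)$ equal arcs. List the division points in order as $\zeta_0,\zeta_1,\dots$, and let $\alpha_n$ be the angle between $\zeta_n$ and $\zeta_{n+1}$. Since $\sum\alpha_n^2<\infty$, the numbers
$$\rho_0=1,\qquad\rho_{n+1}=\rho_n\cos\alpha_n$$
decrease strictly to a limit $\rho>0$. For $m<n$,
$$0\le(\zeta_m,\zeta_n)\le\rho_n/\rho_m,\tag{9}$$
with equality on the right when $m=n-1$. On a single quarter circle, this follows from $\cos(\alpha+\alpha')\le\cos\alpha\cos\alpha'$. On adjacent ones, the inner product is the product of the inner products with the common endpoint. In all other cases it is zero.

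Let $b_n$ run periodically through $e_1,e_2,-e_1,-e_2$, and put $y_n=b_n+b_{n+1}$. Then $y_n-y_{n+1}=2b_n$. The number $(b_n,y_n-y_m)$ is always $0$ or $2$; it is $0$ for $m=n-1$ and $2$ for $m=n+1$. Define linear maps on finitely supported sequences by $Qe_j=v_j$ and $Q'e_j=f_j$, and set
$$\eta_n=(|Q'\zeta_n|_V^*)^{1/2},\qquad x_n=Q(y_n+\rho_n\zeta_n),\qquad a_n=Q'(\eta_nb_n+\zeta_n).$$
By (8), $0<\eta_n\to0$. Each vector involves at most four coordinates, so the sequences are bounded. We have
$$B(m,n)=\eta_n(b_n,y_n-y_m)+\rho_n-\rho_m(\zeta_m,\zeta_n).$$
Condition (a) follows from (9) and from $B(m,n)\ge\rho_n-\rho_{n+1}$ for $m>n$. If $m,n\to\infty$ and $B(m,n)\to0$, then $(\zeta_m,\zeta_n)\to1$, which gives (b). Condition (c) holds because $\langle a_n,x_n\rangle\ge\rho$.

Finally, $\|\rho_n\zeta_n-\rho_{n+1}\zeta_{n+1}\|\le\alpha_n$, so our choice of subdivision gives
$$|x_{n+1}-x_n|_V\le2+o(1),\qquad|a_n|_V^*\le\eta_n+\eta_n^2,\qquad B(n+1,n)\ge2\eta_n.$$
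Thus (d) holds with $\varepsilon_n\to0$. Discard finitely many terms to ensure $\varepsilon_n\le\varepsilon$, and apply Lemma 2. Since $\langle f_1,x_n\rangle=\pm1$, the minimum point $0$ is not a weak accumulation point. ∎

**4. Failure of the method with exact directions.** Fix $1<p<\infty$, $p\ne2$, and put $q=p/(p-1)$. Let $\psi(t)=|t|^{p-1}\operatorname{sign}t$, applied coordinatewise to sequences. For a ball of type $\ell_p$, exactness forces $a_n$ to be a positive multiple of $\psi(x_n-x_{n+1})$.

We shall let each coordinate rise once and then return to zero. Because $p\ne2$, unequal speeds of rise and fall can make a train of such pulses contribute positively to $B(m,n)$ when $|m-n|$ exceeds their duration. Shorter pulses will compensate at smaller distances.

**Lemma 3.** *There are integers $D\ge1$, $k_0\ge1$ and a function $X\in C^1(R)$, supported in $[0,D]$, with the following property. The functions*
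$$A_T(t)=\psi\bigl(T(X(t)-X(t+1/T))\bigr),\qquad T\ge1,$$
*are supported in $[-1,D]$, are uniformly bounded and uniformly equicontinuous, and satisfy*
$$\sum_{l\in Z}A_T(t-l)X(t-l)\ge1\qquad(t\in R,\ T\ge2^{k_0}).\tag{10}$$

*Proof.* Put $\chi(t)=3t^2-2t^3$ on $[0,1]$. Let $X$ rise as $\chi(t/b_1)$ on $[0,b_1]$, fall as $\chi((b_1+b_2-t)/b_2)$ on $[b_1,b_1+b_2]$, and vanish elsewhere. Then
$$\int X\psi(-X')=(b_2^{2-p}-b_1^{2-p})\int_0^1\chi\,(\chi')^{p-1}.$$
Since $p\ne2$, we can choose $b_1,b_2$ to make this positive. All sufficiently fine Riemann sums then have a common positive lower bound. After dilating $X$ and multiplying it by a constant, we get
$$\sum_lX(t-l)\psi(-X'(t-l))\ge2\qquad(t\in R).$$
The assertions now follow from the formula $A_T(t)=\psi\bigl(-\int_0^1X'(t+s/T)\,ds\bigr)$, which also shows that $A_T\to\psi(-X')$ uniformly. ∎

**Lemma 4.** *Let $\sigma_i>0$, $\sigma_i\to0$ and $\sigma_{i+1}/\sigma_i\to1$. Use the pairing $\langle a,x\rangle=\sum a(i)x(i)$ and the norms*
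$$\|x\|^2=\sum\sigma_i^2x(i)^2,\qquad\|a\|^2=\sum\sigma_i^{-2}a(i)^2.$$
*There are bounded sequences of finitely supported vectors $x_n,a_n$ satisfying (a)–(c), such that $a_n$ is a positive multiple of $\psi(x_n-x_{n+1})$ and each coordinate of $x_n$ is eventually zero.*

*Proof.* We work first on an auxiliary index set with weights $\omega_i$, and transfer to the weights $\sigma_i$ at the end. The constants $\beta\in(0,\frac12]$, $r\in(0,1)$ and $M\ge1$, chosen below, depend only on $p$ and the data of Lemma 3.

*Step 1. The sequences.* Let $N_1=1$, $N_{j+1}-N_j\in\{0,1\}$ and $N_j\to\infty$. The rate of growth will be fixed in Step 5. Split the times $n\ge0$ into consecutive stages, the $j$-th having length $N_j^2$. Put $L_n=N_j$ on stage $j$, and define
$$\theta_0=1,\qquad\theta_{n+1}=2^{-1/L_n^2}\theta_n.$$
On stage $j$ we have $2^{-j}<\theta_n\le2^{1-j}$. As $n\to\infty$,
$$L_m/L_n\to1,\qquad\theta_m/\theta_n\to1,\qquad\text{uniformly for }|m-n|=O(L_n).\tag{11}$$

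The coordinates are pairs $i=(T,s)$ of two kinds.

For a *long pulse*, $T=2^k$ with $k\ge k_0$, the integer $s\ge0$ is a multiple of $T$, and $T\le L_s$. We put $e_i=(T/L_s)^\beta$.

For a *short pulse*, $T=1$ and $s\ge0$ is any integer. We put $e_i=ML_s^{-\beta}$.

In both cases set
$$H_i=e_i^{1/p}T^{1/q}/\theta_s,\qquad\omega_i=e_i^{1/2}/H_i,\qquad e_{n,i}=(\theta_n/\theta_s)^pe_i.$$
For a long pulse, let $x_n(i)=H_iX((n-s)/T)$. For a short pulse, let
$$x_{s-1}(i)=H_i,\qquad x_s(i)=(1-r_s)H_i,$$
and $x_n(i)=0$ at other times. The numbers $r_s\in[-r,r]$ will be chosen in Step 3. Finally, define
$$a_n=\theta_n^p\,\psi(x_n-x_{n+1}).$$
For a long pulse this gives
$$a_n(i)=\frac{e_{n,i}}{H_i}A_T\Bigl(\frac{n-s}T\Bigr).\tag{12}$$
For a short pulse, $H_ia_n(i)/e_{n,i}$ equals $-1$, $\psi(r_s)$, $(1-r_s)^{p-1}$ at $n=s-2,s-1,s$ respectively, and vanishes otherwise.

Call $i$ *active* at $n$ if $x_n(i)\ne0$ or $a_n(i)\ne0$. An active long pulse has $-T\le n-s\le DT$ and $T\le L_s$. By (11), for large $n$ it has $T\le2L_n$. Again by (11), uniformly over the active coordinates,
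$$e_{n,i}=(1+o(1))\,e_i=(1+o(1))\begin{cases}(T/L_n)^\beta&\text{for long pulses},\\ ML_n^{-\beta}&\text{for short pulses}.\end{cases}\tag{13}$$
Conversely, if $n$ is large, $T=2^k\le L_n/2$ and $k\ge k_0$, then every multiple $s$ of $T$ with $|s-n|\le DT$ defines a long pulse.

From now on we retain only the times $m,n\ge n_0$, where $n_0$ is sufficiently large. It does not depend on the choice of the $r_s$.

*Step 2. A lower bound for $B$.* Let $B_T(m,n)$ be the contribution to $B(m,n)$ of the coordinates with first index $T$. For long pulses,
$$B_T(m,n)=\sum_se_{n,(T,s)}\,A_T\Bigl(\frac{n-s}T\Bigr)\Bigl[X\Bigl(\frac{n-s}T\Bigr)-X\Bigl(\frac{m-s}T\Bigr)\Bigr].$$
This sum has at most $D+2$ nonzero terms, and none if $T>2L_n$. Therefore
$$|B_T(m,n)|\le C(T/L_n)^\beta\min\{1,|m-n|/T\},\tag{14}$$
where $C$ depends only on $X$, $D$ and $p$.

Let $m\ne n,n-1$, and put
$$\ell=\frac{\min\{|m-n|,L_n\}}{D+2}.$$
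For $T\le2L_n$, the minimum in (14) is at most $2(D+2)\ell/T$. Summing a geometric series and using $\beta\le\frac12$, we find that the long pulses with $T>\ell$ contribute at least
$$-8C(D+2)(\ell/L_n)^\beta.\tag{15}$$
For long pulses with $T\le\ell$, the factor $X((m-s)/T)$ vanishes whenever $A_T((n-s)/T)\ne0$. Hence (10) and (13) give
$$B_T(m,n)\ge\tfrac12(T/L_n)^\beta.\tag{16}$$

Among the short pulses, only $s=n,n+1,n+2$ contribute. After division by the corresponding $e_{n,i}$, their contributions are at least $(1-r)^p$, $-2r^{p-1}$ and $0$. Choose $r$ so small that $(1-r)^p-2r^{p-1}>\frac12$. Then
$$B_1(m,n)\ge\tfrac12ML_n^{-\beta}.\tag{17}$$

Now choose $\beta$, and then $M$, so that
$$\frac1{2(2^\beta-1)}\ge8C(D+2)+1,\qquad M\ge\sum_{k=-\infty}^{k_0-1}2^{k\beta}.$$
The contributions (16) and (17) add up to at least
$$\tfrac12L_n^{-\beta}\sum_{k\in Z,\ 2^k\le\ell}2^{k\beta}\ge\frac{(\ell/L_n)^\beta}{2(2^\beta-1)}.$$
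Together with (15), this proves
$$B(m,n)\ge(D+2)^{-\beta}\min\{1,|m-n|/L_n\}^\beta,\qquad m\ne n,n-1.\tag{18}$$

*Step 3. Exact line search.* Direct substitution gives
$$B_1(n-1,n)=e_{n,(1,n+1)}\,\psi(r_{n+1})-e_{n,(1,n)}\,r_n(1-r_n)^{p-1}.$$
Thus $B(n-1,n)=0$ is equivalent to an equation
$$\psi(r_{n+1})=\alpha_nr_n(1-r_n)^{p-1}+\delta_n,\tag{19}$$
whose coefficients do not depend on the $r_s$. By (13) and (14), $\frac12\le\alpha_n\le2$ and $|\delta_n|\le8C/M$.

We require in addition that $r$ be so small that $\frac12\le(1\pm r)^{p-1}\le2$ and
$$r^{p-1}\ge5r\ \text{ if }p<2,\qquad r^{p-1}\le r/5\ \text{ if }p>2.$$
We also require $M\ge160C/r$, so that $|\delta_n|\le r/20$.

If $p<2$ and $|r_n|\le r$, the right side of (19) has modulus at most $5r\le\psi(r)$. So (19) can be solved forwards within $[-r,r]$.

If $p>2$ and $|r_{n+1}|\le r$, then $|\psi(r_{n+1})-\delta_n|\le r/4$. The image of $[-r,r]$ under $t\mapsto\alpha_nt(1-t)^{p-1}$ contains $[-r/4,r/4]$. So any finite set of consecutive equations can be solved backwards. Compactness of the product of the intervals $[-r,r]$ gives a solution of all of them.

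In both cases $B(n-1,n)=0$ for all $n>n_0$. With (18), this proves (a). Each coordinate of $x_m$ is eventually zero, so letting $m\to\infty$ in (18) proves (c).

*Step 4. Boundedness and condition (b).* For an active coordinate, both $\omega_i|x_n(i)|$ and $|a_n(i)|/\omega_i$ are $O(e_i^{1/2})$. For each $T$, the number of active coordinates is bounded. By (13), the squared norms of $x_n$ and $a_n$, formed with the weights $\omega_i$, are
$$O\Bigl(ML_n^{-\beta}+\sum_{2^k\le2L_n}(2^k/L_n)^\beta\Bigr)=O(1).$$

Suppose that $m,n\to\infty$ and $B(m,n)\to0$. Then $|m-n|/L_n\to0$, by (18) and because $L_n\to\infty$. Fix $\eta>0$. The short pulses and the long pulses with $T\le\eta L_n$ contribute $O(\eta^\beta)+o(1)$ to $\|a_m-a_n\|^2$. The number of other coordinates active at $m$ or $n$ is bounded in terms of $\eta$. On these, $|m-n|/T\to0$, so (11), (12) and equicontinuity give $|a_m(i)-a_n(i)|/\omega_i\to0$ uniformly. Letting $\eta\to0$ proves (b).

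*Step 5. The prescribed weights.* Let $P(k)$ and $P'(k)$ count the weights $\sigma_i$ and $\omega_i$, respectively, in $(2^{-k-1},2^{-k}]$. The hypotheses on $\sigma_i$ imply $P(k)\to\infty$.

At most $2N_j^3$ coordinates have $s$ in stage $j$. For them, $\omega_i=\theta_se_i^{1/2-1/p}T^{-1/q}$, with $N_j^{-1}\le e_i\le M$ and $1\le T\le N_j$. Consequently
$$|\log_2\omega_i+j|\le2\log_2(2MN_j).$$
Since $N_j\le j$, only stages $j\le2k$ contribute to $P'(k)$ when $k$ is large. It follows that
$$P'(k)\le2N_{2k}^3\bigl(3+4\log_2(2MN_{2k})\bigr).$$
Let $N_j$ grow so slowly that the right side is at most $P(k)$ for all large $k$. Take $n_0$ so large that all coordinates active at some time $n\ge n_0$ have their weights in the corresponding intervals.

These coordinates can then be assigned injectively to positive integers, each weight changing by a factor of at most $2$. Put zero in the unused coordinates and renumber the times from $0$. The pairings are unchanged and the norms are equivalent, so all the assertions hold. ∎

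The main result for exact directions follows.

**Theorem 3.** *Let $E$ be a Hilbert space and $1<p<\infty$, $p\ne2$. Suppose that there are two orthogonal sequences $v_i\in E_V$ and $f_i\in E$ such that*
$$\langle f_i,v_k\rangle=\delta_{ik},\qquad\sup_i\|f_i\|\,\|v_i\|<\infty,\qquad\|v_i\|\to0,\qquad\frac{\|v_{i+1}\|}{\|v_i\|}\to1,\tag{20}$$
*and, for all finitely supported $x$ and $a$,*
$$\Bigl|\sum x(i)v_i\Bigr|_V\le\|x\|_p,\qquad\Bigl|\sum a(i)f_i\Bigr|_V^*\le\|a\|_q.\tag{21}$$
*Then $V$ is not $0$-reliable. More precisely, there are $J\in\mathcal F$ with a unique minimum point and a run with $K=E$, exact directions and exact line search, such that $\lim J(u_n)>\min J$ and $u_n$ converges weakly to a nonoptimal point. If $|\cdot|_V$ is strictly convex, the run is determined by its starting point.*

*Proof.* Apply Lemma 4 with $\sigma_i=\|v_i\|$, and pass to the vectors $\sum_ix_n(i)v_i$ and $\sum_ia_n(i)f_i$. By (20), they are bounded and satisfy (a)–(c). Equality in Hölder's inequality gives
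$$B(n+1,n)=\|a_n\|_q\,\|x_n-x_{n+1}\|_p.$$
Hence (21) yields (d) with $\varepsilon_n=0$.

The vectors $\sum_ix_n(i)v_i$ tend weakly to zero. Add to all of them a fixed vector $w\ne0$, small enough to preserve (c). Conditions (a), (b) and (d) are unaffected. Lemma 2 now gives a run with weak limit $Sw$, whereas the only minimum point is $0$. ∎

**5. Applications.** Let $\Omega\subset R^d$ be a nonempty bounded open set, and let
$$E=L^2(\Omega),\qquad V_p=\{v\in W_0^{1,p}(\Omega):\|\nabla v\|_p\le1\},\qquad\max\Bigl\{1,\frac{2d}{d+2}\Bigr\}<p<\infty.$$
The set $V_p$ is compact in $E$, has dense span, and has a strictly convex gauge. Minimizing a linear functional on it amounts to solving a $p$-Laplace equation. For $p=2$, the resulting direction is the usual Sobolev gradient.

**Theorem 4.** *Let $0\le\varepsilon<1$, and let $p$ be in the range above. Then $V_p$ is $\varepsilon$-reliable if and only if $p=2$ and $\varepsilon=0$. In all other cases, failure occurs with exact line search.*

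*Proof.* By Theorems 1 and 2, it remains to verify (20) and (21) for $p\ne2$. Take a nonzero $w\in C_c^\infty(0,1)$ and put
$$v(\xi)=\int_{|\xi|}^\infty\psi^{-1}(w(t))\,dt,$$
normalized so that $\|\nabla v\|_p=1$. Then $v$ has compact support in the unit ball, and $|\nabla v|^{p-2}\nabla v$ is smooth. Choose disjoint balls in $\Omega$, with centres $\xi_i$ and radii $m_i=c/i^2$ for a small $c>0$. Define
$$v_i(\xi)=m_i^{1-d/p}\,v\Bigl(\frac{\xi-\xi_i}{m_i}\Bigr),\qquad f_i=-\operatorname{div}\bigl(|\nabla v_i|^{p-2}\nabla v_i\bigr).$$
Disjointness of the supports gives orthogonality, and $\langle f_i,v_k\rangle=\delta_{ik}$ because $\|\nabla v_i\|_p=1$. The $L^2$ norms of $v_i$ and $f_i$ are constant multiples of $m_i^b$ and $m_i^{-b}$, where $b=1+d/2-d/p>0$. This proves (20).

The first inequality in (21) is an equality, again by disjointness. The second follows from integration by parts and Hölder's inequality. ∎

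The same alternative holds in $\ell_2$ for the sets $\{v:\sum|v(i)/\sigma_i|^p\le1\}$, $1<p<\infty$, whenever they are bounded and the weights satisfy the hypotheses of Lemma 4, for instance $\sigma_i=1/i$. Here one takes $v_i=\sigma_ie_i$ and $f_i=e_i/\sigma_i$, with $e_i$ the standard basis.

Theorem 3 also applies to the unit ball of $L^p(0,1)$ in $L^2(0,1)$ for $2<p<\infty$, and to the unit ball of $\ell_p$ in $\ell_2$ for $1<p<2$. Choose disjoint sets $I_i$ of measure $m_i=1/(i(i+1))$ in the first case and of cardinality $m_i=i$ in the second. Then $v_i=m_i^{-1/p}1_{I_i}$ and $f_i=m_i^{-1/q}1_{I_i}$ satisfy (20) and (21).

The preprint [12] asserts, in the theorem following its Theorem 5.1, that convergence for every dictionary persists with exact line search. Its argument controls auxiliary steplengths rather than those actually taken. Theorems 2 and 3, with a multiple of $V$ as the dictionary, show that the assertion needs a further hypothesis.

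Our counterexamples use the full class $\mathcal F$, as hypothesis (8) of [7] permits, and we do not claim that their derivatives are Lipschitz. For this class the description of the reliable symmetric sets is complete when $\varepsilon>0$. For $\varepsilon=0$ we have settled the families above, and leave the description for arbitrary $V$ open.
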